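# A Statistical–Computational Gap for Estimation in Max-Sliced Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical guarantees for sliced Wasserstein distances are usually proved for the empirical measure. We determine how far they can be improved by using a different estimator. Fix $p>2$ and consider distributions on $\mathbb R^d$ whose one-dimensional projections are log-concave with bounded variance. The minimax rate in max-sliced $p$-Wasserstein distance is $(d/n)^{1/p}$, up to logarithms. We prove that if one-way functions exist, then the best rate achievable in polynomial time is $1\wedge\sqrt d\,n^{-1/p}$, up to a factor $d^{o(1)}$, at every polynomial sample size. Whenever this rate is nontrivial, the empirical measure attains it. Efficient estimation therefore raises the dimension dependence of the sample complexity from $d$ to $d^{p/2}$. The lower bound needs no contamination, and it holds even if all projections of any fixed dimension are nearly standard Gaussian. For sub-Gaussian distributions, we show that even a small constant error requires $d^{p/2-o(1)}$ samples in polynomial time, although $O(d)$ samples suffice statistically.

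## 1 Introduction

The max-sliced Wasserstein distance compares two distributions along the direction that best separates them. For $1\le p<\infty$, it is

$$\overline{\mathsf W}_p(\mu,\nu):=\max_{\theta\in\mathbb S^{d-1}}\mathsf W_p(\mathfrak p^\theta_\sharp\mu,\mathfrak p^\theta_\sharp\nu),$$

where $\mathfrak p^\theta(x)=\theta^\intercal x$. It was proposed as a loss for generative modeling [7], where the task is to turn $n$ observations from $\mu$ into a sampler for a nearby distribution $\nu$. We ask how many observations this task requires.

### 1.1 Statistical and Computational Aspects of Max-Sliced Estimation

Nietert, Sadhu, Goldfeld, and Kato [15, Theorem 1] bounded the error of the empirical measure $\hat\mu_n$. For log-concave $\mu$ with bounded covariance and $p>2$, their result gives

$$\mathbb E\big[\overline{\mathsf W}_p(\hat\mu_n,\mu)\big]\lesssim_p \frac{d\log n}{n^{1/p}}.\tag{1}$$

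Log-concavity enters their proof only through the one-dimensional projections of $\mu$, and through a moment bound on $\|x\|$ that these imply. They also gave a robust estimator under moment assumptions, which uses about $d^{1+p/2}$ samples [15, Proposition 2]. For $p=2$, Bartl and Mendelson [2] proved the near-optimal rate $\sqrt{d/n}\log^2(n/d)$ for isotropic log-concave $\mu$. Dimension-free bounds appear in [3].

For $p>2$, the empirical measure has a familiar defect. In the direction of an observation of norm $\sqrt d$, it places mass $1/n$ at distance $\sqrt d$, which costs about $\sqrt d\,n^{-1/p}$. For the same reason, empirical $p$th moments of projections need about $d^{p/2}$ samples to be uniformly accurate [1, 11]. Trimming in each direction reduces this to $O(d)$ [14]. However, the trimmed marginals need not be projections of any single distribution.

Known hardness results concern evaluating or testing the distance. They include statistical query lower bounds [16], NP-hardness [20], and memory–sample tradeoffs [17]. None of them restricts an estimator of $\mu$, which never has to evaluate the distance or find a separating direction.

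### 1.2 Contributions

We show that the defect of the empirical measure is shared by every efficient estimator. For distributions with log-concave projections, fixed $p>2$, and accuracy $\epsilon=d^{-\beta}$ with any fixed $\beta>0$, our results are as follows, up to factors $d^{o(1)}$.

| Estimators | Optimal error | Samples for error $\epsilon$ |
|---|---|---|
| Unrestricted | $1\wedge(d/n)^{1/p}$ | $d\,\epsilon^{-p}$ |
| Efficient, if one-way functions exist | $1\wedge\sqrt d\,n^{-1/p}$ | $d^{p/2}\epsilon^{-p}$ |

On this class, the factor $d$ in (1) can thus be lowered to $d^{1/p}$ statistically, but only to $\sqrt d$ in polynomial time. The main result is the computational lower bound, Theorem 1. Theorem 2 gives a version with constant error for sub-Gaussian distributions.

The proofs attach locally checkable digital signatures to the data, so that an accurate generator must reuse its training samples. This idea comes from the hardness of private synthetic data, due to Dwork et al. [9] and Ullman and Vadhan [19]. Risteski and Vuong [18] recently used signatures to prove a memorization dichotomy for Ising models.

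Signed data are discrete and highly dependent, which seems incompatible with log-concavity of *every* projection. Our construction reconciles the two by storing each bit in thin spherical shells, which projections almost erase. It also links signatures along a graph of low degree, so that no coordinate influences many bits. An accurate generator must still copy $d^{1-o(1)}$ signs from a single observation, and this yields the sharp exponent.

## 2 Background and Preliminaries

**Notation.** We write $\mu f=\int f\,d\mu$ and $\gamma_m=\mathcal N(0,I_m)$. The open $\rho$-neighborhood of a set $B$ is $B^\rho$. Signs are taken coordinatewise, with $\operatorname{sgn}0=1$. Throughout, $2<p<\infty$ is fixed.

**Distribution classes.** We consider three classes of centered distributions on $\mathbb R^d$.

- $\mathcal L_d$: every one-dimensional projection is log-concave with variance at most $2$.
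- $\mathcal N_d(k,\eta)$: every $k$-dimensional orthogonal projection has a density $e^{-V}$ such that $V-\frac{1-\eta}2\|\cdot\|^2$ is convex and $V-\frac{1+\eta}2\|\cdot\|^2$ is concave.
- $\mathcal S_d$: the bound $\mu e^{\xi^\intercal x}\le e^{3\|\xi\|^2/2}$ holds for all $\xi\in\mathbb R^d$.

Prékopa's theorem and the Brascamp–Lieb variance inequality give $\mathcal N_d(k,\eta)\subset\mathcal L_d$ for $\eta\le1/2$.

**Efficient estimators.** An estimator maps i.i.d. observations $X_1,\dots,X_n\sim\mu$ to a distribution $\nu$, possibly using randomness. It is *efficient* if it is computed by circuits of size $\mathrm{poly}(n,d)$ and outputs a Boolean circuit that samples from $\nu$. Coordinates are represented with $\mathrm{poly}(n,d)$ bits. The output need not belong to any of the classes above. Up to negligible rounding, this covers all polynomial-time procedures that return a weighted point cloud or a generative network.

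**Signatures.** A one-way function is a polynomial-time function that polynomial-size circuits can invert on a random input only with negligible probability. If one exists, then there is a signature scheme with the following properties; see [21] and [10, Section 6.4].

For security parameter $\lambda$, a polynomial-time algorithm draws a key $K$ consisting of a public and a secret part. Messages have at most $4\lambda$ bits. Signing (with the secret part) and verification (with the public part) are deterministic and take polynomial time. Honest signatures always verify. A circuit of size $\mathrm{poly}(\lambda)$, given the public part and a signing oracle, has negligible probability of producing a valid signature on a message it did not query.

## 3 Statistical Rates

We first record the benchmarks against which the lower bounds are measured.

**Proposition 1** (Minimax and empirical rates). *There is an absolute constant $C_0$ such that the following hold for $d\ge C_0$ and $n\ge C_0d$. Each upper bound holds with probability at least $0.99$ for every $\mu$ in the stated class.*

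*(i) Over $\mathcal L_d$, some estimator has error $\lesssim_p\big(\frac dn\log\frac nd\big)^{1/p}$. Conversely, every estimator has error $\gtrsim(d/n)^{1/p}/\sqrt{\log(n/d)}$ with probability at least $1/2$ for some log-concave $\mu\in\mathcal L_d$.*

*(ii) Over $\mathcal L_d$, the empirical measure has error $\lesssim_p\sqrt d\,n^{-1/p}(\log n)^{3/2}$.*

*(iii) Over $\mathcal S_d$, some estimator has error $\lesssim_p(d/n)^{1/(2p)}\log(n/d)$. The empirical measure has error $\lesssim_p\big(\sqrt d\,n^{-1/p}+(d/n)^{1/(2p)}\big)(\log n)^{3/2}$.*

The proof, in Appendix D, combines the quantile method of [2] with minimum distance estimation over halfspaces, as in [22]. We have not optimized the logarithms. On both classes, the constant estimator $\delta_0$ has error $O_p(1)$.

## 4 Computational Lower Bounds

### 4.1 Log-Concave Projections

**Theorem 1** (The empirical rate is computationally optimal). *Assume that one-way functions exist, and fix $\delta>0$ and $k\ge1$. There are distributions $\mu_K\in\mathcal N_d(k,\eta_d)$, indexed by a random key $K$ and with $\eta_d\to0$, with the following property. For every polynomially bounded $n=n(d)$, the output $\nu$ of every efficient estimator satisfies*

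$$\overline{\mathsf W}_p(\nu,\mu_K)\ge d^{-\delta}\left(1\wedge\frac{\sqrt d}{n^{1/p}}\right)\tag{2}$$

*with probability $1-o(1)$ as $d\to\infty$. The probability is over the key, the observations, and the estimator's randomness.*

*If the signature scheme is secure against circuits of size $2^{\lambda^\alpha}$ for some $\alpha>0$, then $d^{-\delta}$ can be replaced by $(\log d)^{-C}$ for a constant $C$.*

Theorem 1 is proved in Appendix B. Together with Proposition 1, it gives the table in Section 1.2. Distances based on higher-dimensional maximal projections dominate $\overline{\mathsf W}_p$, so (2) holds for them as well.

**Remark 1** (Where the difficulty lies). Given $\theta$, clip the values $\theta^\intercal X_i$ at $\pm C\log n$ and take their empirical distribution. Appendix D shows that this estimates $\mathfrak p^\theta_\sharp\mu$ at rate $(d/n)^{1/p}$ up to logarithms, simultaneously for all $\theta$. Every marginal can therefore be estimated near-optimally in polynomial time. The hard step is to produce one sampler that approximately has these marginals.

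**Remark 2** (Joint log-concavity). The distributions $\mu_K$ have the properties used in the proof of (1), but they are not jointly log-concave. Theorem 1 does not cover that smaller class, and we do not know whether one-way functions suffice there.

**Remark 3** (Role of the assumption). Our hard instances are efficiently samplable, and such instances require one-way functions. If no function is one-way even on infinitely many input lengths, then nearly uniform preimages of polynomial-time maps can be sampled efficiently [12]. Invert the map from the random bits behind the key and the observations to the observations themselves. This gives a key $K'$ such that $(K',X_{1:n})$ has nearly the law of $(K,X_{1:n})$. Both $\mu_K$ and $\mu_{K'}$ then satisfy (6) below with high probability. By the proof of Proposition 1(i), the sampler for $\mu_{K'}$ attains the upper bound there, up to rounding.

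### 4.2 Constant Error for Sub-Gaussian Distributions

Theorem 1 rules out polynomially small errors when $n$ is polynomially smaller than $d^{p/2}$. Over $\mathcal S_d$, even consistency is impossible in this regime.

**Theorem 2** (Constant error). *Assume that one-way functions exist. There is an absolute constant $c_0>0$ such that, for each $\delta>0$, there are isotropic distributions $\mu_K\in\mathcal S_d$ on $\{\pm1\}^d$ with the following property. For every polynomially bounded $n$, the output $\nu$ of every efficient estimator satisfies*

$$\overline{\mathsf W}_p(\nu,\mu_K)\ge c_0\wedge d^{1/2-\delta}n^{-1/p}$$

*with probability $1-o(1)$.*

The proof, in Appendix C, uses probabilistically checkable proofs as in [19]. By Proposition 1(iii), any constant error is achievable with $O(d)$ samples, and efficiently with $d^{p/2}\,\mathrm{polylog}(d)$ samples.

**Remark 4** (Comparison to the robust guarantees of [15]). Let $\mathcal G_q(\sigma)$ contain the distributions whose projections have central $q$th moments at most $\sigma^q$, where $q>p$. Its population robust risk at contamination level $\varepsilon$ is of order $\sigma\varepsilon^{1/p-1/q}$ [15, Theorem 2]. Since $\mathcal S_d\subset\mathcal G_q(C\sqrt q)$, an efficient estimator needs $d^{p/2-o(1)}$ samples to reach this risk for small constant $\varepsilon$. This holds even when no observation is actually corrupted. Hence the factor $d^{p/2}$ in the sample size of [15, Proposition 2] is necessary for efficient procedures.

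## 5 Summary and Concluding Remarks

We compared efficient and unrestricted estimation under $\overline{\mathsf W}_p$ for $p>2$.

- **Statistical rates:** The sample complexity is nearly linear in $d$.
- **Computational limits:** If one-way functions exist, the exponent of $d$ for efficient estimators is exactly $p/2$, and the empirical measure attains it.

Besides the question in Remark 2, it would be interesting to remove the factor $d^{-\delta}$ from (2).

## Appendix A: Auxiliary Lemmas

The first lemma is a standard Fourier smoothing estimate, in the spirit of [4]. It shows that an accurate estimate inherits constraints involving a few coordinates.

**Lemma 1** (Transfer of local constraints). *Let $\alpha,\beta$ be distributions on $\mathbb R^m$ with $\alpha|x_t|\le2$ for all $t$ and $\overline{\mathsf W}_1(\alpha,\beta)\le\epsilon\le1$. For every Borel set $B$ and $0<\rho\le1\le R$,*

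$$\beta(B)\le\alpha(B^\rho)+C_m\big(R^{-1}+(R/\rho)^{m+1}\epsilon\big).$$

*Proof.* Since $\beta|x_t|\le3$, we have $\beta(\|x\|>R)\le3m/R$. Put $A=B\cap\{\|x\|\le R\}$. Fix a smooth probability density $J$ supported in the unit ball. Let $\phi$ be the convolution of $\mathbf 1_{A^{\rho/2}}$ with $J$ rescaled to radius $\rho/2$. Then $\mathbf 1_A\le\phi\le\mathbf 1_{B^\rho}$ and $|\hat\phi(\xi)|\lesssim_m R^m|\hat J(\rho\xi/2)|$.

Coupling the projections along $\xi$ gives $|\hat\alpha(\xi)-\hat\beta(\xi)|\le\|\xi\|\epsilon$. Fourier inversion now yields $|\alpha\phi-\beta\phi|\lesssim_m R^m\rho^{-m-1}\epsilon$. ∎

The second lemma converts copying into estimation error.

**Lemma 2** (Cost of copying). *Suppose that the first $N$ coordinates under $\mu$ are i.i.d. standard Gaussians, or i.i.d. uniform signs. Let $s^1,\dots,s^n\in\{\pm1\}^N$. Suppose that a measurable map $i:\mathbb R^d\to[n]$ satisfies*

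$$\nu\big(\operatorname{sgn}x_t\ne s_t^{i(x)}\big)\le1/400\qquad\text{for all }t\le N.$$

*Then*

$$\overline{\mathsf W}_p(\nu,\mu)\ge\frac1{20}\wedge\left(\frac{\sqrt N}{4n^{1/p}}-C_pe^{-N/(64p)}\right).$$

*Proof.* Assume that the distance is below $1/20$. Then $\nu|x_t|\ge\sqrt{2/\pi}-0.05$ and $(\nu x_t^2)^{1/2}\le1.05$. By Cauchy–Schwarz,

$$\nu\big(x_ts_t^{i(x)}\big)\ge\sqrt{2/\pi}-0.05-2(1.05)(0.05)\ge1/2.$$

Set $\theta_j=(s^j,0)/\sqrt N$ and $\psi(y)=(y-\sqrt N/4)_+$. Summing over $t$ gives $\nu(\theta_{i(x)}^\intercal x)\ge\sqrt N/2$. By Jensen's inequality,

$$\sum_{j=1}^n\nu\,\psi(\theta_j^\intercal x)^p\ge\nu\,\psi(\theta_{i(x)}^\intercal x)^p\ge(\sqrt N/4)^p.$$

Some $j$ therefore has $\|\psi(\theta_j^\intercal x)\|_{L^p(\nu)}\ge\sqrt N/(4n^{1/p})$.

Under $\mu$, the variable $\theta_j^\intercal x$ is $1$-sub-Gaussian, so it exceeds $\sqrt N/4$ with probability at most $e^{-N/32}$. Cauchy–Schwarz gives $\|\psi(\theta_j^\intercal x)\|_{L^p(\mu)}\le C_pe^{-N/(64p)}$. As $\psi$ is $1$-Lipschitz, these two norms differ by at most $\overline{\mathsf W}_p(\nu,\mu)$. ∎

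## Appendix B: Proof of Theorem 1

Assume $\delta\le1$ without loss of generality. Hidden constants may depend on $k$ and on the signature scheme. Choose an integer $c\ge2$ so that verification, with the public key fixed, has a circuit of fan-in at most two with at most $\lambda^c$ wires, including inputs. Set

$$r=k+6,\qquad C_1=3+20(3r+1),\qquad\lambda=\lfloor d^{\delta/(cC_1)}\rfloor,\qquad w=\lambda^c,$$

$$a=w^{-4},\qquad\tau=w^{-13},\qquad\rho=w^{-17},\qquad\epsilon_0=w^{-C_1}\ge d^{-\delta}.$$

Let $L=2^\ell$ be the largest power of two with $rw^2L\le d$. For large $d$, we have $1\le\ell\le\lambda\le w$.

### B.1 Storing a bit in spherical shells

Define $F(t)=(-1)^{\lfloor t/\tau\rfloor}$ for $0\le t<\lambda$, and $F(t)=0$ for $t\ge\lambda$. On $\mathbb R^r$, put $f(x)=F(\|x\|^2)$ and $\bar f=\gamma_rf$. For $b\in[-1,1]$, define the rotation-invariant distribution

$$d\kappa_b=\frac{1+bf}{1+b\bar f}\,d\gamma_r.$$

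If $b=\pm1$, then $f(x)=b$ holds $\kappa_b$-almost surely on $\{\|x\|^2<\lambda\}$. A sample thus reveals the bit. Its projections reveal very little.

**Lemma 3** (Projections hide the bit). *Every $k$-dimensional orthogonal projection of $\kappa_b$ has density $(1+bg)/(1+b\bar f)$ with respect to $\gamma_k$. Here $g\in C^2(\mathbb R^k)$ does not depend on $b$, and*

$$|\bar f|,\ |g|,\ \|\nabla g\|,\ \|\nabla^2g\|_{\mathrm{op}}\le3\lambda\tau.$$

*Proof.* Let $UH(t)=\frac12\int_0^\infty H(t+u)e^{-u/2}du$. The squared norm of the six discarded Gaussian coordinates is a sum of three independent exponentials of mean two. The density formula therefore holds with $g(y)=G(\|y\|^2)$ and $G=U^3F$.

The integral of $F$ over any interval has absolute value at most $\tau$. Integration by parts gives

$$|UF(t)|=\left|\frac14\int_0^\infty\Big(\int_t^{t+u}F\Big)e^{-u/2}du\right|\le\frac\tau2.$$

The function $UF$ is continuous, and $(UH)'=(UH-H)/2$ for bounded continuous $H$. Hence

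$$G'=\tfrac12(U^3F-U^2F),\qquad G''=\tfrac14(U^3F-2U^2F+UF).$$

Since $U$ contracts the supremum norm, $|G|,|G'|,|G''|\le\tau/2$. All three vanish on $[\lambda,\infty)$. The bounds follow from $\nabla g=2G'y$, $\nabla^2g=2G'I+4G''yy^\intercal$, and $\bar f=\gamma_kg$. ∎

### B.2 The hard distribution

Consider the hypercube graph on $\{0,1\}^\ell$, with each edge given a fixed orientation. For an edge $e=(u,v)$, let $V_e(s,s',\sigma)$ be the circuit that verifies $\sigma$ as a signature of $(u,v,s,s')$, where $s,s'\in\{\pm1\}^\lambda$. Pad it to exactly $w$ wires. Let $\pi_e(s,s')\in\{\pm1\}^w$ list its wire values when $\sigma$ is the honest signature.

Fix a piecewise polynomial $C^2$ function $\chi:\mathbb R\to[0,1]$ that vanishes on $[-a,a]$ and equals one outside $[-2a,2a]$. Choose it so that $|\chi'|\lesssim a^{-1}$ and $|\chi''|\lesssim a^{-2}$. A sample from $\mu_K$ is generated as follows.

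1. For each vertex $u$, draw $z_u\sim\gamma_\lambda$ independently, and put $s_u=\operatorname{sgn}z_u$. The $z_u$ form the first $N=\lambda L$ coordinates.
2. For each edge $e=(u,v)$ and wire $j$, put
$$b_{e,j}(z)=\pi_{e,j}(s_u,s_v)\prod_{t=1}^\lambda\chi(z_{u,t})\chi(z_{v,t}).$$
Given $z$, draw independent blocks $x_{e,j}\sim\kappa_{b_{e,j}(z)}$.
3. This uses $\lambda L+rw\ell L/2\le d$ coordinates. Fill the rest with independent standard Gaussians.

The distribution $\mu_K$ is centered. Each block can be sampled by rejection from $\gamma_r$, with acceptance probability $(1+bf)/2$. Given the public key and a signing oracle, $n$ observations can therefore be simulated to the working precision in polynomial time, with total variation error at most $2^{-d}$.

### B.3 All projections are nearly Gaussian

**Lemma 4.** *For every key, $\mu_K\in\mathcal N_d(k,\eta)$ with $\eta=O(1/w)$.*

*Proof.* Let $P\in\mathbb R^{k\times d}$ have orthonormal rows. Within each block $x_{e,j}$, choose a $k$-dimensional subspace containing the restrictions of these rows. Let $y_{e,j}\in\mathbb R^k$ be the projection of the block onto this subspace. Let $Y$ consist of $z$, all the $y_{e,j}$, and the padding. For $X\sim\mu_K$, we have $PX=P'Y$, where $P'$ also has orthonormal rows.

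By Lemma 3, $Y$ has density proportional to $e^{-W}$, where

$$W=\tfrac12\|\cdot\|^2-\sum_{e,j}\varphi_{e,j},\qquad\varphi_{e,j}=\log\frac{1+b_{e,j}(z)g(y_{e,j})}{1+b_{e,j}(z)\bar f}.$$

The function $b_{e,j}$ is $C^2$, because the cutoff vanishes near every point where a relevant sign changes. It depends on $2\lambda$ coordinates, so its gradient and Hessian have norm $O(\lambda/a^2)$. The products $b_{e,j}g$ and $b_{e,j}\bar f$, together with their gradients and Hessians, are thus $O(\lambda^2\tau/a^2)=O(w^{-3})$. Consequently, $\|\nabla^2\varphi_{e,j}\|_{\mathrm{op}}=O(w^{-3})$.

Each coordinate occurs in at most $\ell w\le w^2$ of the functions $\varphi_{e,j}$. For a unit vector $\xi$, let $\xi_{e,j}$ be its restriction to the coordinates of $\varphi_{e,j}$. Then

$$|\xi^\intercal(\nabla^2W-I)\xi|\lesssim w^{-3}\sum_{e,j}\|\xi_{e,j}\|^2\le w^{-1}.$$

Thus $(1-\eta)I\preceq\nabla^2W\preceq(1+\eta)I$ everywhere.

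Rotate coordinates so that $Y=(y,y')$ with $y=P'Y$. The function $e^{-W+(1-\eta)\|y\|^2/2}$ is log-concave, and so is its integral over $y'$, by Prékopa's theorem. The function $e^{-W+(1+\eta)\|y\|^2/2}$ is log-convex in $y$, and so is its integral over $y'$, by Hölder's inequality. These are the two required properties. ∎

### B.4 Accurate estimates carry valid signatures

From any $x\in\mathbb R^d$, decode the signs $s_u(x)=\operatorname{sgn}z_u$ and the wire values $(-1)^{\lfloor\|x_{e,j}\|^2/\tau\rfloor}$. For each edge $e=(u,v)$, apply the following tests:

- Each input wire for $s$ or $s'$ equals the corresponding sign in $s_u(x)$ or $s_v(x)$.
- Each gate of $V_e$ is evaluated correctly.
- The output wire accepts.

There are at most $w+1$ tests per edge. Each reads at most three decoded symbols, and hence at most $3r$ coordinates. Call $e$ *valid* at $x$ if all its tests pass. The decoded input wires then contain a valid signature of $(u,v,s_u(x),s_v(x))$.

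**Lemma 5.** *If $\overline{\mathsf W}_p(\nu,\mu_K)\le\epsilon_0$, then $\nu(e\text{ is not valid})=O(w^{-2})$ for every edge $e$.*

*Proof.* Fix a test, and let $B$ be the set on which it fails, in the coordinates that it reads. We first show that

$$\mu_K(B^\rho)=O(w^{-3}).\tag{3}$$

The intended values $s_u$, $s_v$, and $\pi_e(s_u,s_v)$ pass all tests. It suffices to bound the probability that one symbol differs from its intended value or can be changed by a perturbation of norm less than $\rho$.

For a sign, this probability is at most $\rho$. For a wire, note that $\kappa_b\le3\gamma_r$ for large $d$. One of the following events must occur.

- The cutoff product differs from one. This has probability $O(\lambda a)=O(w^{-3})$.
- The block has squared norm at least $\lambda$. This has probability $O(e^{-\lambda/4})=O(w^{-3})$.
- The block has squared norm below $\lambda$ and lies within $\rho$ of a sphere of radius $\sqrt{m\tau}$ for some integer $m$. There are $O(\lambda/\tau)$ relevant spheres, and the Gaussian radius has bounded density. This has probability $O(\lambda\rho/\tau)=O(w^{-3})$.

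This proves (3). Apply Lemma 1 with $R=w^3$ to the marginals of $\mu_K$ and $\nu$ on the coordinates read by the test. Since $(R/\rho)^{3r+1}\epsilon_0=w^{-3}$, we obtain $\nu(B)=O(w^{-3})$. A union bound over the tests completes the proof. ∎

### B.5 Valid signatures force copying

Let $s_u^i$ be the sign pattern at vertex $u$ in observation $i$. Call $x$ *forged* if some edge $(u,v)$ is valid at $x$ and

$$(s_u(x),s_v(x))\notin\{(s_u^i,s_v^i):i\in[n]\}.$$

Consider the following attack on the signature scheme. Simulate the observations, querying exactly the messages $(u,v,s_u^i,s_v^i)$. Run the estimator, draw $x$ from its output, and decode all edges. If $x$ is forged, this produces a valid signature on an unqueried message. The attack has size $\mathrm{poly}(d)=\mathrm{poly}(\lambda)$, so

$$\mathbb E[\nu(x\text{ is forged})]=o(1).\tag{4}$$

Moreover, the patterns $s_u^1,\dots,s_u^n$ are distinct at every vertex $u$, except with probability at most $Ln^22^{-\lambda}=o(1)$. By (4) and Markov's inequality, with probability $1-o(1)$ we have both distinctness and $\nu(x\text{ is forged})\le1/1000$. We work on this event.

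If $\overline{\mathsf W}_p(\nu,\mu_K)>\epsilon_0$, then (2) holds. Suppose otherwise, and fix a root vertex $o$. Let $i(x)$ be the unique index with $s_o(x)=s_o^{i(x)}$, and set $i(x)=1$ if there is none.

Every vertex $u$ lies on a path from $o$ with between $1$ and $\ell$ edges. By Lemma 5, all edges of this path are valid with $\nu$-probability $1-O(1/w)$. If they are valid and $x$ is not forged, then each edge agrees with some observation at both of its endpoints. Consecutive edges share a vertex, so distinctness forces them to agree with the same observation. Hence, for large $d$,

$$\nu\big(s_u(x)\ne s_u^{i(x)}\big)\le\frac1{1000}+O(1/w)\le\frac1{400}\qquad\text{for every }u.\tag{5}$$

Lemma 2 now applies with $N\ge d/(2rw^2)$. Its exponential term is negligible because $n$ is polynomially bounded. Therefore

$$\overline{\mathsf W}_p(\nu,\mu_K)\ge\frac1{20}\wedge\frac{\sqrt N}{8n^{1/p}}\ge\epsilon_0\left(1\wedge\frac{\sqrt d}{n^{1/p}}\right),$$

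which proves (2).

Under the stronger security assumption, assume $\alpha\le1$ and take $\lambda=\lceil(\log d)^{2/\alpha}\rceil$ instead. The attack then has size below $2^{\lambda^\alpha}$, and we still have $\ell\le\lambda$ and $Ln^22^{-\lambda}\to0$. The same proof applies with $\epsilon_0=(\log d)^{-O(1)}$. ∎

## Appendix C: Proof of Theorem 2

We use two standard tools.

*Codes* [13]. There is a constant $\zeta\in(0,1)$ and, for every $h$, an encoding $\mathrm{Enc}:\{0,1\}^h\to\{\pm1\}^{h'}$ with $h'=O(h)$. Encoding, and decoding from up to $\zeta h'$ errors, take polynomial time.

*Assignment testers* [8, Section 9]. There are absolute constants $m_0$ and $\omega>0$ with the following property. Any Boolean circuit $C$ can be converted in polynomial time into a list of constraints, each reading at most $m_0$ bits of an input $y$ and an auxiliary string $\pi$. If $C$ accepts $y$, then a string $\pi$ satisfying all constraints can be computed in polynomial time. For every $(y,\pi)$, the fraction of violated constraints is at least $\omega$ times the relative Hamming distance from $y$ to the accepted inputs.

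**Construction.** Choose $h=\mathrm{poly}(\lambda)$ large enough to hold a signature or a $\lambda$-bit identifier. For $j\le N$, let $C_j$ accept exactly the strings

$$\big(\mathrm{Enc}(I),(t,\dots,t),\mathrm{Enc}(\sigma)\big)\in\{\pm1\}^{3h'}$$

for which $\sigma$ is a valid signature of $(I,j,t)$.

To sample from $\mu_K$, draw $I\in\{0,1\}^\lambda$ and $s\in\{\pm1\}^N$ uniformly and independently. Let $\sigma_j$ be the signature of $(I,j,s_j)$, and let $\pi_j$ be the auxiliary string for the corresponding input to $C_j$. The string

$$H=\big(\mathrm{Enc}(I),(\mathrm{Enc}(\sigma_j),\pi_j)_{j\le N}\big)$$

has at most $N\lambda^c$ bits for some constant $c$. Replace each bit of $H$ by an independent uniform triple of signs whose product is that bit. Output $s$, these triples, and enough independent uniform signs to reach dimension $d$. Assuming $\delta<1/2$, take $\lambda=\lfloor d^{\delta/c}\rfloor$ and $N=\lfloor d/(4\lambda^c)\rfloor$.

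Given $(s,H)$, the triples are independent and centered, with identity covariance and norm $\sqrt3$. Hence $\mu_K$ is isotropic, and Hoeffding's lemma gives $\mu_K\in\mathcal S_d$.

**Analysis.** Decode $(s,H)$ from any $x\in\mathbb R^d$ by taking signs and multiplying within triples. Use copies of $\operatorname{sgn}x_j$ for the middle input block of $C_j$. Each constraint then reads at most $3m_0$ coordinates. Its failure set $B$ satisfies $\mu_K(B^{1/2})=0$.

Apply Lemma 1, choosing first $R$ large and then $c_0\le1/20$ small, both absolute constants. If $\overline{\mathsf W}_p(\nu,\mu_K)\le c_0$, then each constraint fails with $\nu$-probability at most $\omega\zeta/3000$.

Fix $j$. By Markov's inequality, with $\nu$-probability at least $0.999$, less than a fraction $\omega\zeta/3$ of the constraints of $C_j$ fail. The decoded input then differs from an accepted input in fewer than $\zeta h'$ positions. Their constant middle blocks must agree. Error correction therefore yields an identifier $I(x)$, independent of $j$, and a valid signature of $(I(x),j,\operatorname{sgn}x_j)$.

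As in Appendix B.5, two events hold with probability $1-o(1)$. The observed identifiers $I^1,\dots,I^n$ are distinct, and a draw from $\nu$ yields a signature on an unqueried message with probability at most $1/1000$. Define $i(x)$ by $I(x)=I^{i(x)}$, with $i(x)=1$ if there is no such index. Then

$$\nu\big(\operatorname{sgn}x_j\ne s_j^{i(x)}\big)\le1/500\qquad\text{for all }j\le N.$$

Since $\sqrt N/8\ge d^{1/2-\delta}$ for large $d$, Lemma 2 completes the proof. ∎

## Appendix D: Proof of Proposition 1

Let $\mathsf H(\alpha,\beta)=\sup_A|\sqrt{\alpha(A)}-\sqrt{\beta(A)}|$, where $A$ ranges over open and closed halfspaces. These have VC dimension $d+1$. The relative VC inequalities [5, Theorem 5.1] give, with probability at least $0.999$,

$$\mathsf H(\hat\mu_n,\mu)\le\tfrac12\sqrt\Delta,\qquad\Delta:=C\frac dn\log\frac nd.\tag{6}$$

Take $C_0$ large enough that $\Delta\le1/100$.

**Comparison of quantiles.** Let $\mu\in\mathcal L_d$, and let $\nu$ be any distribution with $\mathsf H(\mu,\nu)\le\sqrt\Delta$. Fix a direction, and let $Q_\mu,Q_\nu$ be the projected quantile functions. The one-dimensional Cheeger inequality for log-concave laws (see [6] and [15, Appendix A]) gives

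$$Q_\mu'(u)\lesssim\frac1{u\wedge(1-u)}.\tag{7}$$

For $4\Delta\le u\le1/2$, both $Q_\mu(u)$ and $Q_\nu(u)$ lie between $Q_\mu((\sqrt u-\sqrt\Delta)^2)$ and $Q_\mu((\sqrt u+\sqrt\Delta)^2)$. By (7), they differ by $O(\sqrt{\Delta/u})$. The upper half is symmetric. Since $p>2$,

$$\int_{4\Delta}^{1-4\Delta}|Q_\mu-Q_\nu|^p\lesssim_p\Delta.\tag{8}$$

**Upper bound in (i).** Return any $\nu\in\mathcal L_d$ with $\mathsf H(\nu,\hat\mu_n)\le\sqrt\Delta/2$. On the event (6), such a $\nu$ exists and (8) holds. Both quantile functions satisfy (7), so for $u<4\Delta$ they differ by $O(1+\log(4\Delta/u))$. This tail, and likewise the other one, contributes $O_p(\Delta)$ to $\mathsf W_p^p$. The error is therefore $O_p(\Delta^{1/p})$.

**Lower bound in (i).** Choose at least $e^{cd}$ unit vectors with pairwise inner products at most $1/2$ in absolute value. Put $\beta=cd/(8n)$, and define $t\ge2$ by $\gamma_1(|x|>t)=\beta$. For each chosen $v$, let $\mu_v$ be $\gamma_d$ conditioned on $|v^\intercal x|\le t$. This is a log-concave member of $\mathcal L_d$.

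Since $\mathrm{KL}(\mu_v^{\otimes n}\|\gamma_d^{\otimes n})\le2n\beta=cd/4$, Fano's inequality shows that every procedure misidentifies a uniformly chosen $v$ with probability at least $1/2$.

The event $v^\intercal x\in[t+1/t,t+2/t]$ has Gaussian probability $\gtrsim\beta$. Given any value in this interval and any $v'\ne v$, the variable $v'^\intercal x$ is Gaussian with variance at most one and mean at most $3t/4$ in absolute value. It lies in $[-t,t]$ with probability at least $1/3$. The event thus has $\mu_{v'}$-probability $\gtrsim\beta$, and so $\overline{\mathsf W}_p(\mu_v,\mu_{v'})\gtrsim\beta^{1/p}/t$. As $t\lesssim\sqrt{\log(n/d)}$, the lower bound follows.

**Proof of (ii).** Choose $t_0=C\log n$ so that $\mu(\theta^\intercal x>t_0/2)\le n^{-4}$ for every unit $\theta$. With probability at least $1-2n^{-2}$, a union bound over coordinates gives $R:=\max_i\|X_i\|\le t_0\sqrt d$. We claim that, with probability at least $1-2n^{-2}$,

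$$\#\{i:\theta^\intercal X_i>t\}\le24R^2/t^2\qquad\text{for all unit }\theta\text{ and }t\ge t_0.\tag{9}$$

Related estimates appear in [1]. We use the classical perceptron compression argument.

Let $I$ be the set counted in (9), and assume that it is nonempty, so that $t<R$. Start from $v=0$. While some $i\in I$ has $v^\intercal X_i\le t\|v\|/2$, add $X_i$ to $v$. After $s$ updates, $\|v\|\ge\theta^\intercal v>st$. Each update increases $\|v\|^2$ by at most $t\|v\|+R^2$, so it increases $\|v\|$ by at most $3t/4$ whenever $\|v\|\ge2R^2/t$. Hence $st\le2R^2/t+R+3st/4$, which gives $s\le12R^2/t^2$. At termination, $v^\intercal X_i>t_0\|v\|/2$ for all $i\in I$.

Now fix a tuple in $[n]^s$, and let $v$ be the sum of the corresponding observations. The remaining observations are independent of $v$. The probability that at least $s$ of them satisfy $v^\intercal X_i>t_0\|v\|/2$ is at most $n^s n^{-4s}$. Summing over all tuples and all $s\ge1$ gives at most $2n^{-2}$. Outside this event, $|I|\le2s$, which proves (9).

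Integrating (9) over $t_0\le t\le R$ and using $p>2$, we obtain

$$\sup_\theta\frac1n\sum_{i=1}^n|\theta^\intercal X_i|^p\,\mathbf 1\{|\theta^\intercal X_i|>t_0\}\lesssim_p\frac{R^p}n.\tag{10}$$

Apply (8) with $\nu=\hat\mu_n$. On the two remaining quantile intervals, the integral of $|Q_\mu|^p$ is $O_p(\Delta\log^pn)$. The integral of $|Q_{\hat\mu_n}|^p$ there is $O_p(\Delta t_0^p+R^p/n)$, by (10). Thus

$$\overline{\mathsf W}_p^p(\hat\mu_n,\mu)\lesssim_p\frac{d^{p/2}(\log n)^{p+1}}n,$$

which proves (ii). Clipping the projected observations at $\pm t_0$ removes the term $R^p/n$ and does not increase the integral in (8). This justifies Remark 1.

**Proof of (iii).** If $\mathsf H(\mu,\nu)\le\sqrt\Delta$, then the projected distribution functions differ by at most $2\sqrt\Delta$. After clipping to $[-t,t]$, the projections satisfy

$$\mathsf W_p^p\le(2t)^{p-1}\mathsf W_1\le2(2t)^p\sqrt\Delta.$$

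Clipping moves a projection of any member of $\mathcal S_d$ by at most $C_pe^{-t^2/(12p)}$ in $\mathsf W_p$. For the first bound, use the estimator from (i) with $\mathcal S_d$ in place of $\mathcal L_d$, and take $t=\sqrt{6\log(1/\Delta)}$. For the empirical measure, take $t=t_0$ and bound its clipping error by (10), whose proof used only the tail bound defining $t_0$. ∎
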